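# How Many Atoms Does Total Gradient Variation Need?

Claude

*Autonomous unpublished manuscript*

***Abstract—*** The representer theorem for the total gradient variation provides solutions made of at most $m$ indicator functions, where $m$ is the number of measurements. We study how far the choice of the measurements can lower this number, for the isotropic functional on the plane. For every $m$, we build $m$ independent measurements for which each extreme point of the set of minimal-variation interpolants is a multiple of *one* indicator function. This cannot extend to all solutions: for any $m$ independent measurements with square-integrable kernels, some data admit a solution which requires more than $m/2$ indicator functions. Finally, we build measurements for which the minimal interpolant is always unique and requires at most $\lceil 2m/3\rceil$ of them. This last number is optimal for $m\le 6$. Both constructions use bounded, discontinuous kernels.

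## 1 Introduction

Let $J(u)=|Du|(\mathbb R^2)$ denote the isotropic total gradient variation of $u\in L^2(\mathbb R^2)$, and let $C=\{J\le 1\}$. By a *sensing operator* we mean a surjective map $\Phi:L^2(\mathbb R^2)\to\mathbb R^m$ of the form $\Phi u=\int u\phi$, with *kernel* $\phi\in L^2(\mathbb R^2;\mathbb R^m)$. Given a proper data fitting term $f$, consider
$$\inf_{u\in L^2(\mathbb R^2)} f(\Phi u)+J(u). \tag{1}$$

Boyer, Chambolle, De Castro, Duval, de Gournay and Weiss [7, 8] proved that if (1) has a solution, it has one which combines at most $m$ extreme points of $C$, called *atoms* (see also [9, 14]). These atoms are multiples of indicator functions, which accounts for the staircasing effect. The number $m$ is attained by some operators. Here we ask whether the solutions must become more complex as $m$ grows, however the measurements are designed.

For measures, the corresponding question has been studied by counting parameters. With smooth kernels on $\mathbb R^d$, some data require $m/(d+1)$ Dirac masses, whereas kernels built from space-filling curves may require only one [13]. The atoms of $J$ form an infinite-dimensional family, so that this count gives nothing. Finite-dimensional faces of $C$ have been described in [12]. To our knowledge, however, no lower bound valid for every $\Phi$ was available.

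We show that the answer depends on which solutions are counted. For the extreme solutions, which are those that the representer theorem makes sparse, $m$ can be lowered to $1$. For the whole solution set, and hence whenever the solutions are unique, the best possible number lies between $\lfloor m/2\rfloor+1$ and $\lceil 2m/3\rceil$.

The lower bound is topological, and is reminiscent of Cheng's bound on eigenvalue multiplicities on surfaces [11]. It combines the Borsuk–Ulam theorem, the classical $k$-regular maps of the plane (see [5]), and the level set estimates of Chambolle, Duval, Peyré and Poon [10]. The new step is a continuous way of replacing shapes with points.

## 2 Definitions and preliminaries

**Solutions and their length.** For $y\in\mathbb R^m$, let
$$S(y)=\operatorname{argmin}\{J(u):\Phi u=y\}.$$
This set is nonempty, convex and weakly compact. If $u$ solves (1), then $u\in S(\Phi u)$, and every element of $S(\Phi u)$ solves (1).

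The *length* $\operatorname{len}(u)\in\mathbb N\cup\{\infty\}$ is the least $r$ such that $u$ is a linear combination of $r$ indicators of measurable sets. Any representation of $u$ by atoms uses at least $\operatorname{len}(u)$ of them.

**Sets of finite perimeter.** We write $P(F)=J(1_F)$, and $B$ is the open unit disc. Unless otherwise stated, sets have finite measure and are taken up to null sets. We use the following facts.

- **(P1)** A set of finite perimeter is a disjoint union of at most countably many indecomposable sets, whose perimeters add up. The extreme points of $C$ are the functions $\pm1_F/P(F)$ with $F$ simple, that is, indecomposable and without holes [3, 16].
- **(P2)** If $Q$ is convex and $P(F)<\infty$, then $P(F\cap Q)\le P(F)$, with equality only if $F\subset Q$ [18]. If $F$ is indecomposable, then $P(F)\ge P(\operatorname{conv}F)\ge 2\operatorname{diam}F$ [15].

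**Certificates and optimal sets.** For $\eta\in L^2$, set
$$\|\eta\|_*=\max_{u\in C}\int\eta u=\max_F\frac{|\int_F\eta|}{P(F)}.$$
The second maximum is attained at a simple set. We have $\eta\in\partial J(u)$ if and only if $\|\eta\|_*\le1$ and $\int\eta u=J(u)$.

The support function of $\Phi(C)$ is $p\mapsto\|\Phi^*p\|_*$. Hence, for each $y\neq0$, there is $p$ with $\|\Phi^*p\|_*=1$ and $\Phi^*p\in\partial J(u)$ for all $u\in S(y)$. Conversely, $\Phi^*p\in\partial J(u)$ implies $u\in S(\Phi u)$.

If $\|\eta\|_*\le 1$, we call $F$ *$\eta$-optimal* when $|F|>0$ and $\int_F\eta=P(F)$. If such a set is split into non-null parts whose perimeters add up, each part is $\eta$-optimal.

- **(P3)** If $\eta\in\partial J(u)$ and $t>0$, then $\{\pm u\ge t\}$ is null or $(\pm\eta)$-optimal [10, Prop. 3].
- **(P4)** Let $\mathcal K\subset\{\|\cdot\|_*\le1\}$ be compact in $L^2$. The sets which are optimal for some $\eta\in\mathcal K$ lie in a fixed disc and have area at least $a_0>0$. There are also $r_0,\delta_0>0$ such that they all satisfy
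$$\delta_0\le\frac{|F\cap B(x,r)|}{\pi r^2}\le1-\delta_0\qquad(x\in\operatorname{supp}D1_F,\ r\le r_0).$$

Fact (P4) comes from [10] and is stated in [12, Lemma 2.8] for a convergent sequence. The compact case follows by extracting subsequences.

**Juxtaposition.** Measurements made far from one another do not interact.

**Lemma 1.** *Let $V_1,\dots,V_N$ be finite-dimensional spaces of bounded functions, supported in discs $D_1,\dots,D_N$ respectively. After translating them far enough apart, every $\eta=\sum_j\eta_j$ with $\eta_j\in V_j$ satisfies $\|\eta\|_*=\max_j\|\eta_j\|_*$. If this number is $1$, every indecomposable $\eta$-optimal set is $\eta_j$-optimal for some $j$.*

*Proof.* There is $L$, independent of the translations, such that $\|\eta\|_{L^1}\le L\max_j\|\eta_j\|_*$. Place the discs at mutual distances larger than $L$. An indecomposable set which meets two of them has perimeter at least $2L$, so its ratio $|\int_F\eta|/P(F)$ is at most $\frac12\max_j\|\eta_j\|_*$. If it meets only $D_j$, then $\int_F\eta=\int_F\eta_j$. Finally, by (P2), $\|\eta_j\|_*$ is attained on a subset of $D_j$. ∎

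## 3 The number of atoms

We begin with the extreme solutions.

**Theorem 1.** *For every $m\ge1$, there is a sensing operator with bounded, compactly supported kernel such that $\Phi(C)$ is the Euclidean unit ball of $\mathbb R^m$. For this operator:*

- *for every $y$, each extreme point of $S(y)$ has the form $\alpha1_F$ with $F$ simple;*
- *for any $f$, if (1) has a solution, it has one of that form;*
- *if $f$ is convex, each extreme point of the solution set of (1) has that form.*

No operator can do the same for all solutions.

**Theorem 2.** *For every sensing operator $\Phi:L^2(\mathbb R^2)\to\mathbb R^m$, there are $y\in\mathbb R^m$ and $u\in S(y)$ with*
$$\operatorname{len}(u)\ge\lfloor m/2\rfloor+1 .$$
*If $m=5$, one can achieve $\operatorname{len}(u)\ge4$.*

The same $u$ solves the penalized problem with $f=\frac1{2\lambda}|\cdot-(y+\lambda p)|^2$, for any $\lambda>0$, where $\Phi^*p\in\partial J(u)$. Next, uniqueness is compatible with saving a third of the atoms.

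**Theorem 3.** *For every $m\ge 1$, there is a sensing operator with piecewise affine, compactly supported kernel such that each $S(y)$ is a singleton. Its element is a linear combination of at most $\lceil2m/3\rceil$ indicators of disjoint convex sets.*

**Corollary.** *Let $N(m)=\min_\Phi\sup\{\operatorname{len}(u):y\in\mathbb R^m,\ u\in S(y)\}$. Then*
$$\lfloor m/2\rfloor+1\le N(m)\le\lceil2m/3\rceil ,$$
*and $N(1),\dots,N(6)$ equal $1,2,2,3,4,4$. The same holds if the minimum is restricted to operators for which every $S(y)$ is a singleton.*

We do not know $N(m)$ for $m\ge7$. We also leave open higher dimensions, and whether Theorems 1 and 3 hold with smooth kernels.

## 4 Examples of sensing operators

### 4.1 One atom: proof of Theorem 1

For $m=1$, take the kernel $2\cdot1_B$. Assume now that $n=m-1\ge1$. We attach $n$ adjustable bumps to a disc, and arrange that the normalized measurements of the resulting shapes cover an open part of the sphere.

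**A disc with bumps.** Choose unit vectors $v_1,\dots,v_n$ and $\beta\in(0,\pi/2)$ such that the closed arcs $I_i=\{\nu\in\partial B:\nu\cdot v_i\ge\cos\beta\}$ are disjoint. The tangents at the ends of $I_i$ meet at $o_i=v_i/\cos\beta$. Let
$$Z_i=\{(1-r)o_i+r\nu:\ \tfrac12\le r\le1,\ \nu\in I_i\},\qquad Q=\overline B\cup\bigcup_iZ_i .$$
The $Z_i$ are disjoint, $Q$ is convex, and $(r,\nu)$ are continuous coordinates on $Z_i$. Define
$$(z,w)=(x,2)\ \text{on }B,\qquad (z,w)=(\nu,1/r)\ \text{on }Z_i .$$
On $Z_i$, the field $z$ is the unit normal to a foliation by arcs of radius $r$, as in the calibrations of [2]. Thus $z$ is continuous on $Q$, $|z|\le1$, and $\operatorname{div}z=w$ in the interior of $Q$.

Put $\sigma=\tan\beta-\beta$, and use on $Z_i$ the coordinate $s=2\sigma(1-r)\in[0,\sigma]$. The area element is $r(o_i\cdot\nu-1)\,dr\,d\nu$, and $\int_{I_i}(o_i\cdot\nu-1)\,d\nu=2\sigma$. Hence $s$ maps the measure $w\,dx$ on $Z_i$ to the Lebesgue measure on $[0,\sigma]$.

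For $\mathbf s\in[0,\sigma]^n$, let $F_{\mathbf s}=B\cup\bigcup_i(Z_i\cap\{s\le s_i\})$. This is a convex set with outer normal $z$, and
$$P(F_{\mathbf s})=\int_{F_{\mathbf s}}w=2\pi+\sum_is_i. \tag{2}$$

**Lemma 2.** *There is $c_0>0$ such that every $G\subset Q$ of finite perimeter satisfies*
$$\Delta(G):=P(G)-\int_Gw\ \ge\ c_0\min\big(|B\setminus G|,\,P(G)\big).$$

*Proof.* If $\xi$ is continuous on $Q$ and has bounded divergence in its interior, then
$$\int_G\operatorname{div}\xi\le\int|\xi|\,d|D1_G| .$$
To see this, dilate and mollify $\xi$, and apply the Gauss–Green formula. Taking $\xi=z$ gives
$$\Delta(G)\ge\int_B(1-|x|)\,d|D1_G|\ge c_1\min(|B\cap G|,|B\setminus G|). \tag{3}$$
The last step is the weighted Poincaré inequality $c_1\int_B|u-u_B|\le\int_B(1-|x|)\,d|Du|$, where $u_B$ is the mean of $u$ on $B$. It is proved in [6], and extends to $BV$ by smooth approximation.

Using cutoff functions, take a smooth field $\zeta$ which equals $v_i$ near $Z_i$ and satisfies $\zeta\cdot x>0$ on $\partial B$. Then $\zeta\cdot z>0$ on the compact set $\{|z|=1\}=Q\setminus B$. For small $\tau>0$ we therefore have $|z-\tau\zeta|\le1-c_2$ on $Q$, with $c_2>0$. Since $\operatorname{div}\zeta=0$ on the $Z_i$, the choice $\xi=z-\tau\zeta$ gives
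$$\Delta(G)\ge c_2P(G)-c_3|B\cap G|. \tag{4}$$

If $|B\setminus G|\le|B\cap G|$, the claim follows from (3). Otherwise (3) gives $|B\cap G|\le\Delta(G)/c_1$, and the claim follows from (4). ∎

**Covering part of the sphere.** For $q\in\mathbb R^n$, let
$$Y(q)=\frac{(2q,\ |q|^2-1)}{|q|^2+1}\in\mathbb S^{m-1}$$
be the inverse stereographic projection. For a large $R$, to be fixed below, put
$$\lambda=\frac{2\pi}{nR^2+1},\qquad q(s)=\sqrt{R^2+s/\lambda}.$$
Let $(e_i)$ be the canonical basis of $\mathbb R^m$. Define $\Phi_0u=\int_QuwA$, where
$$A=Y(R,\dots,R)\ \text{on }B,\qquad A=e_m+\frac{e_i}{q(s)}\ \text{on }Z_i .$$

Write $q_i=q(s_i)$ and $\mathbf q=(q_1,\dots,q_n)$. By (2), $P(F_{\mathbf s})=\lambda(|\mathbf q|^2+1)$. Since $ds=2\lambda q\,dq$,
$$\begin{aligned}\Phi_01_{F_{\mathbf s}}&=\lambda(2R,\dots,2R,nR^2-1)+\lambda\sum_i\big((q_i^2-R^2)e_m+2(q_i-R)e_i\big)\\&=P(F_{\mathbf s})\,Y(\mathbf q).\end{aligned} \tag{5}$$
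Thus $\Phi_0(C)$ contains a nonempty relatively open subset $U$ of the unit sphere.

**Lemma 3.** *If $R$ is large enough, $\Phi_0(C)$ is contained in the unit ball.*

*Proof.* Fix a unit vector $p$ and set $b=p\cdot A$. By (P1) and (P2), it suffices to prove $\int_Gbw\le P(G)$ for $G\subset Q$.

We have $b\le1+R^{-2}$, and $b$ is a constant $b_0$ on $B$. On $Z_i$ we have $b=p_m+p_i/q(s)$. This can exceed $1$ only if $p_i>0$, in which case it decreases with $s$. Therefore $B\cup\{b>1\}=F_{\mathbf s}$ for some $\mathbf s$.

By (5) and (2), $\int_{F_{\mathbf s}}(b-1)w\le0$. In other words,
$$M:=\int_{Q\setminus B}(b-1)_+w\le2\pi(1-b_0).$$
We also have $M\le n\sigma R^{-2}$. For $G\subset Q$, it follows that
$$\int_G(b-1)w\le M-\frac M\pi|G\cap B|\le\frac{n\sigma}{\pi R^2}\,|B\setminus G| .$$
On the other hand, $\int_G(b-1)w\le R^{-2}\int_Gw\le R^{-2}P(G)$.

The constant $c_0$ does not depend on $R$ or $p$. For large $R$, Lemma 2 thus gives $\int_G(b-1)w\le\Delta(G)$, which is the desired inequality. ∎

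**Conclusion.** Cover $\mathbb S^{m-1}$ by finitely many rotated copies $O_jU$. Let $\Phi$ be the sum of the operators $O_j\Phi_0$, with their kernels translated far apart. Lemmas 1 and 3 give
$$\|\Phi^*p\|_*=\max_j\|(O_j\Phi_0)^*p\|_*=|p| ,$$
so $\Phi(C)$ is the unit ball.

For $|y|=1$, we get $S(y)=C\cap\Phi^{-1}(y)$. This is a face of $C$, because $y$ is an extreme point of $\Phi(C)$. Its extreme points, which exist by the Krein–Milman theorem, are therefore extreme points of $C$. Homogeneity and (P1) give the first assertion. The other two follow because a solution $u$ of (1) lies in $S(\Phi u)$, which consists of solutions. ∎

### 4.2 Mass and first moments: proof of Theorem 3

The building block measures $\int_Bu\,(1,x_1,x_2)$. We show that these three measurements need only two atoms. This rests on a uniqueness result for a weighted Cheeger problem; see [1] for the unweighted problem in a convex body.

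**Proposition 1.** *Let $\ell(t)=at+b$ with $a,b\ge0$, and assume that $\eta(x)=\ell(x_1)1_B(x)$ satisfies $\|\eta\|_*=1$. Then there is at most one $\eta$-optimal set. It is convex and contained in $B\cap\{\ell(x_1)>0\}$.*

*Proof.* By (P1), it suffices to consider an indecomposable optimal set $F$. By (P2), $F$ lies in the convex set $B\cap\{\ell(x_1)>0\}$ and equals its convex hull. If $a=0$, the isoperimetric inequality gives $F=B$. Assume $a>0$.

*Step 1: the shape of $F$.* The set $F$ minimizes $P(G)-\int_G\eta$, with $\eta$ bounded. By standard regularity theory [18, Part III], $\partial F$ is $C^1$, and inside $B$ it is smooth with curvature $\ell=\ell(x_1)$.

Call the components of $\partial F\cap B$ *free arcs*. At an endpoint, a free arc is tangent to the unit circle from inside, so $\ell\ge1$ there. Moreover $\ell>0$ along the arc. Otherwise it would be tangent to the line $\{\ell=0\}$, and uniqueness for the curvature equation would make it a chord of $B$, contradicting the tangency at its ends.

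Parametrize a free arc by the angle $\alpha$ of its outer normal. Then
$$\frac{dx}{d\alpha}=\frac{(-\sin\alpha,\cos\alpha)}{\ell},\qquad\text{so that}\qquad \ell^2-2a\cos\alpha\ \text{ is constant}. \tag{6}$$
In particular, $\ell$ is a strictly increasing function of $\cos\alpha$. The arc cannot make a full turn, since $\int_0^{2\pi}\ell^{-1}\cos\alpha\,d\alpha$ would then be negative and the curve would not close. So it has two distinct endpoints, at which $x=(\cos\alpha,\sin\alpha)$.

The function $t\mapsto\ell(t)^2-2at$ is strictly increasing on $\{\ell\ge1\}$. By (6), the endpoints are therefore $(\cos\alpha_0,\pm\sin\alpha_0)$ for some $\alpha_0\in(0,\pi)$.

Suppose that the arc corresponds to $|\alpha|<\alpha_0$. Computing its height from (6) gives
$$\int_0^{\alpha_0}(1-1/\ell)\cos\alpha\,d\alpha=0 .$$
But $1-1/\ell$ is nonnegative and strictly decreasing on $[0,\alpha_0]$, so an integration by parts shows that this integral is positive. Hence every free arc contains the angle $\pi$, and there is at most one.

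Consequently $F$ is symmetric about the horizontal axis and is determined by $c=\cos\alpha_0$. Its boundary consists of the circular arc $\{x_1\ge c\}$ and the free arc issued from its ends. If $F=B$, we set $c=-1$; inward variations show that $\ell(c)\ge1$ in this case too. In terms of $t=\cos\alpha\in[-1,c]$, the curvature of the free arc is
$$\kappa=\kappa_c(t)=\sqrt{\ell(c)^2-2a(c-t)}>0 .$$

*Step 2: two equations for $c$.* Let $\omega(t)=\sqrt{1-t^2}$. Computing the height of the free arc from (6) gives
$$H(c):=\int_{-1}^c\frac{\omega'}{\kappa}\,dt-\omega(c)=0 .$$

Write the upper half of $\partial F$ as the graph of a function $h$, and regard $t=\cos\alpha$ as a function of $x_1$. Then $t'$ is the curvature and $\sqrt{1+h'^2}=\omega(t)-th'$. Integrating by parts,
$$\tfrac12\Big(\int_F\eta-P(F)\Big)=\int\big((\ell-t')h-\omega(t)\big)\,dx_1 .$$
On the free part $t'=\ell=\kappa$. On the circular part $t=x_1$ and $h=\omega(t)$. Optimality thus gives
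$$E(c):=\int_c^1(\ell-2)\,\omega\,dt-\int_{-1}^c\frac\omega\kappa\,dt=0 .$$

*Step 3: uniqueness.* Suppose that two optimal sets have parameters $c_-<c_+$. For $c\in(c_-,c_+]$ we have $\ell(c)>1$ and $\kappa_c(t)\ge\kappa_{c_-}(-1)>0$. So $E$ and $H$ are continuous on $[c_-,c_+]$ and smooth inside.

Below, $\ell$ and $\omega$ are evaluated at $c$ when they stand outside an integral. We have $\kappa_c(c)=\ell$, $\partial_t\kappa=a/\kappa$ and $\partial_c\kappa=(\ell-1)\partial_t\kappa$. Differentiating, with one integration by parts for $E$, we find
$$E'=(\ell-1)H,\qquad H'=(\ell-1)T,\qquad T:=\frac c{\ell\omega}-a\int_{-1}^c\frac{\omega'}{\kappa^3}\,dt .$$
Both $E$ and $H$ vanish at $c_\pm$. By Rolle's theorem, $H$ has a third zero between them, and so $T$ has two zeros in $(c_-,c_+)$.

Clearly $T<0$ for $c\le0$. For $c>0$,
$$T'=\Big(\frac1{\ell\omega^3}-\frac{ac}{\ell^2\omega}\Big)+\frac{ac}{\ell^3\omega}+3a^2(\ell-1)\int_{-1}^c\frac{\omega'}{\kappa^5}\,dt .$$
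The bracket is positive because $ac\le\ell$ and $\omega<1$. The integral is positive because $\omega'$ is odd and positive on $(-1,0)$, while $\kappa$ increases with $t$. Hence $T'>0$ for $c>0$, and $T$ has at most one zero. This is a contradiction. ∎

We also need the $(-\eta)$-optimal sets. Such a set $F$ lies in $B$, and its mirror image $F'$ in the vertical axis satisfies $\int_{F'}\eta=P(F')+2b|F|$. So there is none if $b>0$. If $b=0$, the only candidate is the mirror image of the $\eta$-optimal set. These two sets lie in opposite half-discs, and their vectors $(\int1,\int x_1)$ are linearly independent.

**Conclusion.** Write $m=3j+r$ with $r\in\{0,1,2\}$. Take $j$ copies of the kernel $(1,x_1,x_2)1_B$ and, if $r>0$, one copy of its first $r$ components. Translate them far apart, and let $\Phi$ list all these measurements.

Fix $y\ne0$ and a certificate $\eta=\Phi^*p$ common to all of $S(y)$. On each disc, up to a sign and a rigid motion, $\eta$ has the form $ax_1+b$ with $a,b\ge0$. By Lemma 1 and the above, the indecomposable $(\pm\eta)$-optimal sets are disjoint and convex. There are at most $2j+r=\lceil2m/3\rceil$ of them, and their indicators have linearly independent images under $\Phi$.

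By (P1) and (P3), every $u\in S(y)$ is a linear combination of these indicators. The equation $\Phi u=y$ then determines the coefficients. ∎

## 5 Proof of the lower bound

Theorem 2 is trivial for $m=1$, so let $m\ge2$. A continuous map $V$ on $\mathbb R^2$ is *$k$-regular* if it sends any $k$ distinct points to linearly independent vectors. Identifying $\mathbb R^2$ with $\mathbb C$, the map $x\mapsto(1,x,\dots,x^{k-1})\in\mathbb R^{2k-1}$ is $k$-regular. The map $x\mapsto(1,x_1,x_2,|x|^2)\in\mathbb R^4$ is $3$-regular. It therefore suffices to prove the following.

**Proposition 2.** *If there is a $k$-regular map $V:\mathbb R^2\to\mathbb R^{m-1}$, then for every sensing operator with values in $\mathbb R^m$, some $S(y)$ contains a function of length at least $k+1$.*

Let $\Sigma=\{p:\|\Phi^*p\|_*=1\}$, which is the unit sphere of a norm on $\mathbb R^m$. Let $\Pi$ be the $L^2$ projection onto $\{\|\cdot\|_*\le1\}$, and set
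$$\mathcal K=\{\Pi(\lambda\Phi^*p):p\in\Sigma,\ 1\le\lambda\le2\}.$$
This set is compact and symmetric. Let $\mathcal E$ be the family of sets which are optimal for some element of $\mathcal K$.

By (P4), $\operatorname{supp}D1_F$ is null for $F\in\mathcal E$. We represent $F$ by the open set of points near which it has full measure, so that $\partial F=\operatorname{supp}D1_F$.

### 5.1 Uniform flatness

The next lemma is a uniform version of the flatness of planar quasi-minimizers of the perimeter [4].

**Lemma 4.** *For every $\varepsilon>0$, there is $\rho>0$ with the following property. For all $F\in\mathcal E$ and $x\in\partial F$, there is a unit vector $\nu$ such that, with $s(x')=(x'-x)\cdot\nu/\rho$,*
$$\{s<-\varepsilon\}\subset F\subset\{s<\varepsilon\}\quad\text{within }B(x,10\rho).$$

*Proof.* Otherwise, take counterexamples $(F_i,x_i)$ at scales $\rho_i\to0$, with $F_i$ optimal for $\eta_i\in\mathcal K$. Put $G_i=(F_i-x_i)/\rho_i$. If $G\triangle G_i\Subset B(0,R)$, optimality and the Cauchy–Schwarz inequality give
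$$P(G_i;B(0,R))\le P(G;B(0,R))+\sqrt\pi R\,\|\eta_i\|_{L^2(B(x_i,R\rho_i))}.$$
The last term tends to $0$ because $\mathcal K$ is compact.

By the usual compactness argument [17, Ch. 9], a subsequence converges in $L^1_{\rm loc}$ to a set which locally minimizes the perimeter in $\mathbb R^2$. By (P4), the origin is on its boundary. The limit is thus a half-plane bounded by a line through $0$ [17, Thm. 17.3]. The density estimates force $\partial G_i$ to approach this line locally uniformly. The inclusions then hold for large $i$, which is a contradiction. ∎

### 5.2 Replacing shapes with points

Let $\varphi$ be a smooth radial probability density which is positive exactly on $B$, and let $g_F=1_F*\rho^{-2}\varphi(\cdot/\rho)$. For the half-plane $\{s<0\}$, this convolution is $\gamma(s)$, where $\gamma$ decreases from $1$ to $0$ and $\gamma'<0$ on $(-1,1)$. Set
$$\theta=\gamma(-1/2),\qquad\widetilde F=\{g_F>\theta\}.$$

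In the setting of Lemma 4, the difference $g_F-\gamma(s)$ and $\rho$ times its gradient are $O(\varepsilon)$ on $B(x,9\rho)$. Fix $\varepsilon<1/4$ small enough, and the corresponding $\rho$, so that on this disc
$$\begin{cases}g_F>\theta&\text{if }s\le-3/4,\\ \partial_\nu g_F<0&\text{if }-3/4\le s\le-1/4,\\ g_F<\theta&\text{if }s\ge-1/4.\end{cases} \tag{7}$$
At distance at least $\rho$ from $\partial F$, we have $g_F=1_F$. Hence, for every $F\in\mathcal E$, the number $\theta$ is a regular value of $g_F$, and $\widetilde F\subset F$.

Say that two points of $F$ are in the same *piece* if they are joined by a finite chain of points of $F$ with steps shorter than $3\rho$. Distinct pieces are at least $3\rho$ apart. So the pieces of an $\eta$-optimal set are $\eta$-optimal, and their number is uniformly bounded on $\mathcal E$. Moreover, $\widetilde F$ is the disjoint union of the sets $\widetilde A$, where $A$ runs over the pieces of $F$.

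**Lemma 5.** *If $A$ is a piece of some $F\in\mathcal E$, then $\widetilde A$ is nonempty and connected.*

*Proof.* Every $x'\in A$ is within distance $\rho$ of a point of $\widetilde A$. Indeed, either $g_A(x')=1$, or $x'$ is within $\rho$ of some $x\in\partial A$. In the latter case $x'-\rho\nu\in\widetilde A$ by (7).

It therefore suffices to join any two points of $\widetilde A$ at distance less than $5\rho$. If the segment between them stays at distance at least $\rho$ from $\partial A$, it lies in $\widetilde A$. Otherwise both points lie in $B(x,6\rho)$ for some $x\in\partial A$. Slide them by $-\rho\nu$. By (7), they remain in $\widetilde A$ and reach the convex set $B(x,9\rho)\cap\{s\le-3/4\}\subset\widetilde A$. ∎

**Marking a point on a curve.** Parametrize a smooth Jordan curve of length $L$ counterclockwise by arclength, and let $\vartheta$ be a continuous lift of its tangent angle. By the theorem of turning tangents, $\vartheta(\tau+L)=\vartheta(\tau)+2\pi$. The function
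$$\tau\mapsto\frac1L\int_\tau^{\tau+L}\vartheta$$
is thus affine with slope $2\pi/L$. It takes a value in $2\pi\mathbb Z$ at exactly one point of the curve. This *marked point* depends neither on the lift nor on the origin of the parametrization. It varies continuously under $C^1$ perturbations of the curve.

For a piece $A$, let $x_A\in A$ be the marked point of the outer boundary of $\widetilde A$. It belongs to $A$ by (7). For $F\in\mathcal E$, define
$$\mu_F=\sum_{A\text{ piece of }F}\delta_{x_A},$$
and set $\mu_F=0$ if $F$ is null.

The map $F\mapsto\mu_F$ is continuous from $L^1$ to the weak topology of measures. Indeed, by Lemma 5, $\mu_F$ marks the outer boundary of each component of $\{g_F>\theta\}$. If $F_i\to F$ within $\mathcal E$, then $g_{F_i}\to g_F$ in $C^2$. Since $\theta$ is a regular value, the level curves converge in $C^1$ and eventually have the same nesting. Null sets are isolated, by the lower bound on areas.

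**From functions to measures.** Let
$$\mathcal U=\{u:\|u\|_2=1,\ \partial J(u)\cap\mathcal K\ne\emptyset\}.$$
By (P3) and (P4), its elements are supported in a fixed disc and bounded by $a_0^{-1/2}$. They also satisfy $J(u)\le\max_{\eta\in\mathcal K}\|\eta\|_2$. As the graph of $\partial J$ is closed, $\mathcal U$ is compact in $L^2$. For $u\in\mathcal U$, set
$$\mathcal M(u)=\int_0^\infty\big(\mu_{\{u\ge t\}}-\mu_{\{u\le-t\}}\big)\,dt .$$
The integrand is uniformly bounded, vanishes for $t>a_0^{-1/2}$, and is continuous outside a countable set.

The map $\mathcal M$ is odd. If $u_i\to u$ in $\mathcal U$, the level sets converge in measure for almost every $t$. By dominated convergence, $\mathcal M$ is continuous for the weak topology of measures.

### 5.3 Proof of Proposition 2

*Step 1: the Borsuk–Ulam theorem.* For $\lambda\in(1,2]$ and $p\in\Sigma$, the function
$$v_{\lambda,p}=\lambda\Phi^*p-\Pi(\lambda\Phi^*p)$$
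is nonzero, and it is odd and continuous in $p$. Since $J$ is the support function of $\{\|\cdot\|_*\le1\}$, we have $\Pi(\lambda\Phi^*p)\in\partial J(v_{\lambda,p})$. Thus $u_{\lambda,p}=v_{\lambda,p}/\|v_{\lambda,p}\|_2$ belongs to $\mathcal U$.

By the Borsuk–Ulam theorem, the odd continuous map
$$\Sigma\to\mathbb R^{m-1},\qquad p\mapsto\int V\,d\mathcal M(u_{\lambda,p})$$
has a zero $p_\lambda$. Letting $\lambda\downarrow1$ along a subsequence, we obtain $p\in\Sigma$ and $u\in\mathcal U$ such that
$$\Phi^*p\in\partial J(u),\qquad\int V\,d\mathcal M(u)=0. \tag{8}$$

*Step 2: there are many pieces.* Consider the pieces of all the sets $\{\pm u\ge t\}$, $t>0$, each with its sign. Pieces of opposite signs are disjoint, so their marked points differ.

If there were at most $k$ distinct pieces, $\mathcal M(u)$ would therefore be a nonzero measure carried by at most $k$ points. This contradicts (8), because $V$ is $k$-regular. We may thus choose distinct pieces $A_0,\dots,A_k$, with signs $\epsilon_0,\dots,\epsilon_k$. By (P3),
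$$\epsilon_i\int_{A_i}\Phi^*p=P(A_i). \tag{9}$$

*Step 3: their indicators are linearly independent.* Level sets of the same sign are nested. Hence two pieces of the same sign are either nested or at least $3\rho$ apart.

Given a nontrivial linear relation, let $A$ be maximal among the pieces which appear in it. Then $A$ is covered, up to a null set, by strictly smaller pieces among the $A_i$. The maximal ones among these are $3\rho$ apart, and their union is dense in $A$. By the definition of a piece, there can be only one of them. It then equals $A$, which is a contradiction.

*Step 4: a solution of large length.* Choose positive numbers $\alpha_0,\dots,\alpha_k$ which are linearly independent over $\mathbb Q$, and set
$$u^\star=\sum_{i=0}^k\epsilon_i\alpha_i1_{A_i}.$$
By (9), $\int u^\star\,\Phi^*p=\sum_i\alpha_iP(A_i)\ge J(u^\star)$. Hence $\Phi^*p\in\partial J(u^\star)$, and $u^\star\in S(\Phi u^\star)$.

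By Step 3, the vectors $(1_{A_i}(x))_i$ which occur on sets of positive measure span $\mathbb Q^{k+1}$. The essential values of $u^\star$ therefore span a space of dimension $k+1$ over $\mathbb Q$. The values of a combination of $r$ indicators lie in the rational span of its $r$ coefficients. Thus $\operatorname{len}(u^\star)\ge k+1$. ∎

**Remark.** For the operator of Theorem 1, (9) forces all the atoms $\epsilon_i1_{A_i}/P(A_i)$ to have the same image $p$. So $S(p)$ has dimension at least $\lfloor m/2\rfloor$. In the same way, every sensing operator for which $\Phi(C)$ is strictly convex has a solution set of at least that dimension.

## References

[1] F. Alter, V. Caselles. Uniqueness of the Cheeger set of a convex body. *Nonlinear Anal.* 70, 2009.

[2] F. Alter, V. Caselles, A. Chambolle. Evolution of characteristic functions of convex sets in the plane by the minimizing total variation flow. *Interfaces Free Bound.* 7, 2005.

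[3] L. Ambrosio, V. Caselles, S. Masnou, J.-M. Morel. Connected components of sets of finite perimeter and applications to image processing. *J. Eur. Math. Soc.* 3, 2001.

[4] L. Ambrosio, E. Paolini. Partial regularity for quasi minimizers of perimeter. *Ricerche Mat.* 48, 1999.

[5] P. Blagojević, W. Lück, G. Ziegler. On highly regular embeddings. arXiv:1305.7483.

[6] H. Boas, E. Straube. Integral inequalities of Hardy and Poincaré type. *Proc. Amer. Math. Soc.* 103, 1988.

[7] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss. Convex regularization and representer theorems. arXiv:1812.04355.

[8] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.* 29, 2019.

[9] K. Bredies, M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calc. Var. Partial Differential Equations* 59, 2020.

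[10] A. Chambolle, V. Duval, G. Peyré, C. Poon. Geometric properties of solutions to the total variation denoising problem. *Inverse Problems* 33, 2017. arXiv:1602.00087.

[11] S.-Y. Cheng. Eigenfunctions and nodal sets. *Comment. Math. Helv.* 51, 1976.

[12] Y. De Castro, V. Duval, R. Petit. Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709.

[13] P. di Dio, K. Schmüdgen. The multidimensional truncated moment problem: Carathéodory numbers. arXiv:1703.01494.

[14] V. Duval. An epigraphical approach to the representer theorem. arXiv:1912.13224.

[15] A. Ferriero, N. Fusco. A note on the convex hull of sets of finite perimeter in the plane. *Discrete Contin. Dyn. Syst. Ser. B* 11, 2009.

[16] W. Fleming. Functions with generalized gradient and generalized surfaces. *Ann. Mat. Pura Appl.* 44, 1957.

[17] E. Giusti. *Minimal Surfaces and Functions of Bounded Variation.* Birkhäuser, 1984.

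[18] F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge University Press, 2012.
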